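# Output-Feedback Stabilizing Policy Iteration for Unknown Discrete-Time Systems: Conditioning-Free Iteration Bounds from Exact Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note bounds the number of iterations that stabilizing policy iteration needs to learn a stabilizing output feedback for an unknown linear discrete-time system. The theorem of Li and Dong for this problem gives no iteration bound, and the known bounds for related discount methods grow with the optimal cost. We show that a suitable step-size rule removes this growth. We assume a stabilizable and detectable system with a known bound on its order, noise-free input-output data satisfying a rank condition, and exact arithmetic. With one input, the number of iterations is at most the number of unstable eigenvalues, and no rule with nonnegative steps does better in the worst case. The same upper bound holds for $m$ inputs if one row of the gain is improved at a time. If all rows are improved together, $O(mn^2(mn^2+\ln\rho(A)))$ iterations suffice for an unstable system of order $n$ and spectral radius $\rho(A)$. Neither bound depends on the cost weights or on how close the system is to losing controllability or observability.

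## I. Introduction

Policy iteration (PI) solves the linear quadratic problem by alternating policy evaluation and policy improvement [1], and it can be run on input-output data [2]. It has to start from a stabilizing policy, which is rarely available for an unknown system. One remedy multiplies the dynamics by a small factor, called the scale below, and raises the scale while the policy improves. Discounted PI [3], homotopy-based PI [4], scaling PI [5] and stabilizing PI (SPI) [6] follow this idea or its continuous-time counterpart. A finite-horizon initialization is developed in [7].

Li and Dong [8] extended SPI to discrete-time systems with unmeasurable states. Their main theorem assumes controllability, observability and a rank condition on quadratic monomials of the data. It states that the controller obtained when the scale reaches one approximates a stabilizing state feedback. It does not estimate how many iterations this takes.

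Iteration bounds are available for state-feedback discount methods [9], [10]. They grow polynomially with the optimal cost, which is unbounded even among systems of fixed order and spectral radius. The step-size rule of [8] also needs arbitrarily many iterations on first-order systems (Example 2). For finite Markov decision problems with a fixed discount factor, by contrast, Ye [11] bounded the number of iterations by the dimensions alone, both for single-switch and for full policy improvement. We know of no such result for SPI.

Work on data-driven output feedback has meanwhile resolved the rank deficiency caused by multiple outputs [12], [13], and has produced stabilizing and deadbeat controllers by matrix inequalities and pole placement [14]. We use the same kind of data representation and claim no novelty for it. The contributions concern the iteration:

(1). For one input, the evaluation and improvement steps used in [8], with an explicit step size, stabilize the system in at most $n_u$ iterations, where $n_u$ is the number of unstable eigenvalues. This is optimal in the worst case over all rules with nonnegative steps. For several inputs, improving one row per iteration gives the same upper bound.

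(2). For several inputs and the unmodified improvement step, we give a schedule of long and zero steps that terminates in $O(mn^2(mn^2+\ln\rho(A)))$ iterations. Unlike the bounds of [9], [10], this contains no cost or condition number.

(3). Both results need only stabilizability, detectability, an order bound and a linear rank condition on noise-free data. They establish stability of the implemented closed loop, with no reconstruction error. They count iterations in exact arithmetic and do not bound numerical precision.

*Notations:* $|\cdot|$ is the Euclidean norm, $\rho(\cdot)$ is the spectral radius, and $e_i$ is the $i$th coordinate vector. $X^*$ and $X^\dagger$ are the conjugate transpose and the pseudoinverse. An eigenvalue is unstable if its modulus is at least one, and eigenvalues are counted with algebraic multiplicity. The mean of $f$ over the complex circle $|q|=\gamma$ is $\langle f\rangle_\gamma$.

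## II. Problem and Preliminaries

### A. Problem Formulation

Consider

$$x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k),\tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$. The matrices and the state are unknown.

**Assumption 1.** $(A,B)$ is stabilizable, $(A,C)$ is detectable, and an integer $\ell\ge n$ is known.

The controller stores the vector $r(k)$ that stacks $u(k-i)$ and $y(k-i)$ for $i=1,\dots,\ell$. For $\ell=n$, this is the filter of [8] with all its poles at zero.

**Problem 1.** *Starting SPI from the zero gain and using only input-output data, find a law $u(k)=-\bar Kr(k)$ whose closed loop with (1) is Schur. The number of iterations must be bounded in terms of the dimensions and $\rho(A)$ only.*

### B. Preliminaries on State-Feedback SPI

Fix $Q\succ0$ and $R\succ0$, and write $A_K=A-BK$. A scale $\gamma>0$ is *admissible* for $K$ if $\gamma\rho(A_K)<1$. Policy evaluation at an admissible scale solves

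$$P=C^\top QC+K^\top RK+\gamma^2A_K^\top PA_K,\qquad H=R+\gamma^2B^\top PB.\tag{2}$$

The *full improvement* is

$$K^+=\gamma^2H^{-1}B^\top PA.\tag{3}$$

Equations (2) and (3) are the recursion of [8, Lemma 1]. The scale $\gamma_j$ of iteration $j$ is the cumulative coefficient there, and $\gamma_{j+1}-\gamma_j$ is the step size. The additional regularizing weight introduced in [8] will not be needed.

Minimizing the same one-step cost over the $i$th input only, as in agent-by-agent PI [15], gives the *row improvement*

$$K^{[i]}=K+H_{ii}^{-1}e_ie_i^\top H(K^+-K).\tag{4}$$

For $m=1$, (3) and (4) coincide. Define

$$\chi_K(q)=\det(I-qA_K),\quad \Theta_K(q)=q(I-qA_K)^{-1}B,\quad G_K=\begin{bmatrix}Q^{1/2}C\Theta_K\\ R^{1/2}(I-K\Theta_K)\end{bmatrix}.$$

A scale $\gamma$ is admissible exactly when $\chi_K$ has no zero in $|q|\le\gamma$. In that case $|\chi_K|\le2^n$ on this disc.

The next lemma rests on identity (8), which is the state-space form of Wilson's Newton iteration for spectral factorization [16].

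**Lemma 1.** (i) Let $\Psi$ be $\chi_K$ times the vector of all $m\times m$ minors of $G_K$. Then $\Psi$ is a nonzero vector polynomial of degree at most $n$, it does not depend on $K$, and $|\Psi|^2=|\chi_K|^2\det(G_K^*G_K)$.

(ii) If $\gamma$ is admissible for $K$, it is admissible for $K^+$ and $K^{[i]}$. Moreover, $H=\langle G_K^*G_K\rangle_\gamma$, and $G_{K^+}^*G_{K^+}\preceq H$ on $|q|=\gamma$.

(iii) For such $\gamma$, let $\mu$ be the probability measure on $|\zeta|=\gamma$ with density $|G_Ke_i|^2/H_{ii}$ with respect to normalized arc length. Put

$$w(q)=\int\frac{d\mu(\zeta)}{1-q/\zeta}.\tag{5}$$

Then, for $|q|<\gamma$,

$$\operatorname{Re}w\ge\tfrac12,\qquad \chi_{K^{[i]}}=\chi_Kw,\qquad |\chi_{K^+}|\ge2^{1-m}|\chi_Kw|.\tag{6}$$

*Proof.* For any gain $K'$, let $W_{K'}=I+(K'-K)\Theta_K$. If $x=\Theta_Kv$, then $v-Kx=W_{K'}v-K'x$ and $x=\Theta_{K'}W_{K'}v$. This and Sylvester's determinant identity give

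$$G_K=G_{K'}W_{K'},\qquad \det W_{K'}=\chi_{K'}/\chi_K.\tag{7}$$

Hence $\Psi$ does not depend on $K$. Any $m$ rows of $G_K$ have the form $D_1+C_1\Theta_K$, and

$$\chi_K\det(D_1+C_1\Theta_K)=\det\begin{bmatrix}I-qA_K&-qB\\ C_1&D_1\end{bmatrix}$$

has degree at most $n$. The formula for $|\Psi|^2$ is the Cauchy–Binet formula, and $|\Psi(0)|^2=\det R>0$. This proves (i).

Now write $W=W_{K^+}$, and let $|q|=\gamma$ and $x=\Theta_Kv$. Since $x=q(A_Kx+Bv)$, we have $x^*Px=\gamma^2(A_Kx+Bv)^*P(A_Kx+Bv)$. Expand this using (2) and $\gamma^2B^\top PA_K-RK=H(K^+-K)$. The result is $|G_Kv|^2=v^*Hv+2\operatorname{Re}\,v^*H(K^+-K)x$, that is,

$$HW+W^*H=H+G_K^*G_K\qquad(|q|=\gamma).\tag{8}$$

Since $W(0)=I$, averaging gives $H=\langle G_K^*G_K\rangle_\gamma$.

The Hermitian part of $\hat W=H^{1/2}WH^{-1/2}$ is at least $I/2$ on the circle. It is harmonic, so the bound holds on the whole disc. All singular values of $\hat W$ are therefore at least $1/2$ there, and $\gamma$ is admissible for $K^+$ by (7). Identity (8) also reads $G_K^*G_K=W^*HW-(W-I)^*H(W-I)$. With (7), this gives $G_{K^+}^*G_{K^+}\preceq H$.

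The function $e_i^\top HWe_i/H_{ii}$ equals $1$ at zero and has real part $(1+|G_Ke_i|^2/H_{ii})/2$ on the circle. By the Schwarz integral formula it equals $w$, and its real part is at least $1/2$ on the closed disc. By (4) it also equals $\det W_{K^{[i]}}$, which proves the claims about $K^{[i]}$. Finally, $w=v^\top\hat Wv$ for the unit vector $v=H^{1/2}e_i/\sqrt{H_{ii}}$. The largest singular value of $\hat W$ is thus at least $|w|$, so $|\det W|\ge2^{1-m}|w|$. $\Box$

## III. Output-Feedback SPI Method

We first express the recursion in terms of data. We then analyze iterations at a fixed scale, and finally design long steps and bound the total number of iterations.

### A. State Reconstruction by Input-Output Data

Record one trajectory of (1) for $k=0,\dots,T-1$. Let $\mathcal D$, $\mathcal D_+$ and $\mathcal D_y$ have columns $[r(k)^\top,u(k)^\top]^\top$, $r(k+1)$ and $y(k)$, respectively, for $k=\ell,\dots,T-1$.

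Restrict (1) to the smallest $A$-invariant subspace containing $x(0)$ and the range of $B$, and factor out its unobservable subspace. Call the result the *reduced system*, and let $n_o\le n$ be its order. It generates the recorded data and is observable and stabilizable. The discarded modes are uncontrollable or unobservable, so they are stable by Assumption 1.

**Assumption 2.** The data are noise-free and $\operatorname{rank}\mathcal D=n_o+m(\ell+1)$.

**Remark 1.** This is the largest rank that $\mathcal D$ can have. For a controllable and observable system, it holds whenever the input Hankel matrix of depth $n+\ell+1$ has full row rank [17]. For the present filter with $\ell=n$, the condition in [8, Assumption 2] says that no nonzero quadratic form vanishes on all columns of $\mathcal D$. That condition forces full row rank, so it implies Assumption 2 and can hold only if $p=1$.

Until Theorem 1, $(A,B,C)$ and $n$ denote the reduced system and its order. The order can be read from $\operatorname{rank}\mathcal D$. We take $n\ge1$, since otherwise (1) is already stable. Define the data matrices

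$$[\bar A\ \ \bar B]=\mathcal D_+\mathcal D^\dagger,\qquad \bar C=\mathcal D_y\mathcal D^\dagger\begin{bmatrix}I\\0\end{bmatrix}.\tag{9}$$

**Lemma 2.** Under Assumptions 1 and 2, there is a matrix $M$ such that $x(k)=Mr(k)$ for $k\ge\ell$ along every trajectory of the reduced system. For $\bar K=KM$, the following hold.

(i) $\bar A-\bar B\bar K$ is nilpotent on $\ker M$ and has the same set of nonzero eigenvalues as $A_K$.

(ii) Applied to $(\bar A,\bar B,\bar C,\bar K)$, equations (2)–(4) return $M^\top PM$, $H$, $K^+M$ and $K^{[i]}M$.

(iii) If $\rho(A_K)<1$, the closed loop of the original system with $u=-\bar Kr$ is Schur.

*Proof.* Let $\mathcal W$ be the space of input-output windows of length $\ell$ of the reduced system. By observability, it has dimension $n+m\ell$, and a window determines the state at its end. Let $M$ be this linear map on $\mathcal W$ and zero on $\mathcal W^\perp$.

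By Assumption 2, the range of $\mathcal D$ is $\mathcal W\times\mathbb R^m$. Thus (9) gives the next window and the current output on this space, and $\bar A$ and $\bar C$ vanish on $\mathcal W^\perp$. Hence

$$M\bar A=AM,\qquad M\bar B=B,\qquad \bar C=CM.\tag{10}$$

A window that ends at the zero state becomes zero after $\ell$ zero inputs. This proves nilpotency on $\ker M$. By (10), $M$ therefore maps eigenvectors with nonzero eigenvalue to eigenvectors of $A_K$. Conversely, if $A_Kx=\lambda x$ with $x\ne0$ and $\lambda\ne0$, a window of the trajectory $\lambda^kx$ is an eigenvector of $\bar A-\bar B\bar K$. This proves (i). Claim (ii) follows from (10) and uniqueness of the solution of (2).

For any initial controller memory, the reduced closed loop satisfies $u(k)=-Kx(k)$ for $k\ge\ell$, so it is Schur. The full closed loop is block triangular, and its other diagonal blocks carry the discarded modes. This proves (iii). $\Box$

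SPI on the data, started from $\bar K=0$, thus reproduces state-feedback SPI exactly. The matrix $M$ is used only in the analysis.

### B. Analysis of SPI at a Fixed Scale

This subsection is needed only for the full improvement. It shows that iterating at a fixed scale creates room for a large step, unless the scale is close to one of at most $2n-1$ exceptional values.

Let $\gamma$ be admissible for some $K$, and let $|q|=\gamma$. If $G_K(q)v=0$, then $x=\Theta_Kv$ satisfies $v=Kx$, $Cx=0$ and $x=qAx$. Observability gives $x=0$ and $v=0$. So $|\Psi|^2$ is a strictly positive trigonometric polynomial on this circle. By the Fejér–Riesz theorem,

$$|\Psi(q)|^2=h_\gamma|\chi_\gamma(q)|^2\qquad(|q|=\gamma),\tag{11}$$

where $h_\gamma>0$ and $\chi_\gamma$ is a polynomial of degree at most $n$, with $\chi_\gamma(0)=1$ and no zero in $|q|\le\gamma$.

**Lemma 3.** There is a set $\mathcal S\subset\mathbb R$ of at most $2n-1$ points, independent of $\gamma$, such that $\chi_\gamma$ has no zero in $|q|<\gamma\mathrm e^{\tau(\gamma)}$, where

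$$\tau(\gamma)=\min\{1,\ \operatorname{dist}(\ln\gamma,\mathcal S)/3\}.$$

*Proof.* Let $L(s)=\langle\ln|\Psi|^2\rangle_{\mathrm e^s}$. As a circular mean of a subharmonic function, $L$ is convex and nondecreasing. Since $\deg\Psi\le n$, its chord slopes lie in $[0,2n]$. For each $k=1,\dots,2n-1$, put in $\mathcal S$ one minimizer of $s'\mapsto L(s')-ks'$, if there is one.

Let $s=\ln\gamma$, so that $L(s)=\ln h_\gamma$. Suppose that $\chi_\gamma$ has a zero of modulus $\gamma\mathrm e^\sigma$, where necessarily $\sigma>0$, and put $t=3\sigma$. Equation (11) extends to the identity of Laurent polynomials

$$\Psi(\gamma^2/\bar q)^*\,\Psi(q)=h_\gamma\,\overline{\chi_\gamma(\gamma^2/\bar q)}\,\chi_\gamma(q).$$

Bound the left side by the Cauchy–Schwarz inequality, take logarithms, and average over $|q|=\gamma\mathrm e^t$. Jensen's formula gives

$$L(s+t)+L(s-t)\ge2L(s)+2(t-\sigma)=2L(s)+4t/3.$$

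The chord slopes on $[s-t,s]$ and $[s,s+t]$ differ by more than one, so an integer $k\in[1,2n-1]$ lies strictly between them. The convex function $L(s')-ks'$ is then smaller at $s$ than at $s\pm t$. It has a minimizer, and all its minimizers lie in $(s-t,s+t)$. Hence $\operatorname{dist}(s,\mathcal S)<3\sigma$. $\Box$

Set

$$\epsilon=2^{-10mn},\qquad N=124mn^2.\tag{12}$$

**Lemma 4.** Let $\gamma$ be admissible for $K_0$, and let $K_1,K_2,\dots$ be generated by (2) and (3) at the fixed scale $\gamma$. If $\tau=\tau(\gamma)\ge\epsilon$, then $\gamma\mathrm e^{\tau/2}$ is admissible for $K_N$.

*Proof.* We index $P,H,G,\chi,\Theta$ by the iteration number. Put

$$E_j=\ln(\det H_j/h_\gamma),\qquad f_j=\chi_\gamma/\chi_{j+1},\qquad X_j=I-H_j^{-1/2}G_{j+1}^*G_{j+1}H_j^{-1/2}.$$

On $|q|=\gamma$, Lemma 1 and (11) give $0\preceq X_j\prec I$ and

$$g_j:=\det(I-X_j)=\mathrm e^{-E_j}|f_j|^2\in(0,1].\tag{13}$$

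Since $f_j(0)=1$, the maximum principle gives $E_j\ge0$.

*Step 1: decrease of $E_j$.* Because $H_{j+1}=\langle G_{j+1}^*G_{j+1}\rangle_\gamma$,

$$E_j-E_{j+1}=-\ln\det(I-\langle X_j\rangle_\gamma)\ge\langle\operatorname{tr}X_j\rangle_\gamma\ge\langle1-g_j\rangle_\gamma.$$

Let $\Gamma=E_j/2-\log f_j$, with $\log f_j(0)=0$. On the circle, $\operatorname{Re}\Gamma=-\frac12\ln g_j\ge0$. On the disc, $|\operatorname{Im}\Gamma|\le n\pi$, since $f_j$ is built from at most $2n$ factors $1-aq$ with positive real part. For $a\ge0$ and real $|b|\le\pi/4$,

$$\operatorname{Re}\tanh(a+\mathrm ib)=\frac{\sinh2a}{\cosh2a+\cos2b}\le\tanh2a.$$

The mean value property for $\tanh(\Gamma/(4n))$ now gives

$$\tanh\frac{E_j}{8n}\le\langle\tanh\operatorname{Re}\Gamma\rangle_\gamma=\Big\langle\frac{1-g_j}{1+g_j}\Big\rangle_\gamma\le E_j-E_{j+1}.$$

Using $\tanh a\ge a/(1+a)$, we obtain

$$E_j-E_{j+1}\ge E_j/(8n+E_j).\tag{14}$$

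In particular, $E_j\to0$.

*Step 2: a bound independent of $K_0$.* The matrix $P_j-P_{j+1}$ solves the Lyapunov equation for $\gamma A_{K_{j+1}}$ with weight $(K_j-K_{j+1})^\top H_j(K_j-K_{j+1})$. So $P_{j+1}\preceq P_j$, as in [1]. Since $K_{j+1}$ minimizes the one-step cost for $P_j$, all $x$ and $u$ satisfy

$$x^\top P_{j+1}x\le x^\top C^\top QCx+u^\top Ru+\gamma^2(Ax+Bu)^\top P_j(Ax+Bu).\tag{15}$$

Fix $l\ge0$ and $v\in\mathbb R^m$. The polynomials $\chi_l\Theta_lv$ and $\chi_l(I-K_l\Theta_l)v$ have degree at most $n$. Their coefficients form a state-input trajectory with $x(0)=0$, $u(0)=v$ and $x(n+1)=0$. Applying (15) along it at times $1,\dots,n$ and using Parseval's identity gives

$$v^\top H_nv\le\langle|\chi_lG_lv|^2\rangle_\gamma\le4^nv^\top H_lv.$$

Take determinants and let $l\to\infty$. This yields $E_n\le mn\ln4\le2mn$.

By (14) and concavity, $E_j+8n\ln E_j$ falls by at least one per iteration while $E_j>0$. At $j=n$ it is at most $10mn^2$, and $N-1-n\ge122mn^2$. Therefore

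$$E:=E_{N-1}\le\mathrm e^{-14mn}\le49^{-n}\epsilon/18.$$

*Step 3: location of the zeros.* Let $f=f_{N-1}$. By (13), $\langle|f-1|^2\rangle_\gamma=\langle|f|^2\rangle_\gamma-1\le2E$. Apply the Cauchy–Schwarz inequality to the Taylor series of $f-1$. On $|q|=\gamma\mathrm e^{-\tau/2}$ this gives

$$|f-1|^2\le\frac{2E}{\mathrm e^\tau-1}\le\frac{49^{-n}}9.$$

So $F=\chi_N/\chi_\gamma-1$ satisfies $|F|\le7^{-n}/2$ on that circle.

We extend this bound outward by the Bernstein–Walsh argument [18]. Rescale $q$ so that the circle has radius one. Then $\chi_\gamma=\prod_{k=1}^n(1-a_kq)$ with $|a_k|\le\mathrm e^{-3\tau/2}$. The function $F\prod_k(1-a_kq)/(q-\bar a_k)$ is analytic in $|q|\ge1$, including infinity, and has modulus $|F|$ on $|q|=1$. For $1\le|q|\le\mathrm e^\tau$, using $\tau\le1$,

$$\left|\frac{q-\bar a_k}{1-a_kq}\right|\le\frac{|q|-|a_k|}{1-|a_k||q|}\le\frac{\sinh(5\tau/4)}{\sinh(\tau/4)}<7.$$

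By the maximum principle, $|F|\le1/2$ on this annulus, so $\chi_N$ has no zero there. It has none inside either, because $\gamma$ is admissible for $K_N$. The outer radius corresponds to $\gamma\mathrm e^{\tau/2}$. $\Box$

### C. Iteration Step-Size Design and Termination Analysis

Lemma 4 gives little progress near the exceptional scales. To pass them, we evaluate the policy very close to its stability limit. The measure $\mu$ of Lemma 1 then concentrates near the dominant modes, however weakly they are controlled or observed.

Let $\bar K=KM$ satisfy $\rho:=\rho(\bar A-\bar B\bar K)\ge1$. Let $\gamma_-\in[0,1/\rho)$ be the previous scale. A *long step of accuracy* $\eta\in(0,1)$ selects the next scale $\gamma$ as follows.

1. Evaluate $\bar K$ on the data at scale $1/(2\rho)$, and call the results $\tilde P$ and $\tilde H$.
2. Take a left eigenvector $\omega$ (a row vector) of $\bar A-\bar B\bar K$ for an eigenvalue of modulus $\rho$. Take an index $i$ with $\omega\bar Be_i\ne0$.
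3. Set

$$\theta=\frac{|\omega\bar Be_i|^2}{4\rho^2\tilde H_{ii}\,\omega\tilde P^\dagger\omega^*},\qquad \delta=\min\Big\{\eta,\ \frac{\theta\eta^{2n+1}}{9^n},\ \frac{1-\gamma_-^2\rho^2}2\Big\},\qquad \gamma=\frac{\sqrt{1-\delta}}\rho.\tag{16}$$

**Lemma 5.** The long step is well defined, and $\gamma_-<\gamma<1/\rho$. Let $w$ be the function (5) for this $\gamma$ and $i$. There are distinct eigenvalues $\lambda_k$ of $A_K$ with $1-\eta\le\gamma|\lambda_k|<1$, and positive weights $\mu_k$ with sum one, such that

$$\tilde w(q)=\sum_k\frac{\mu_k}{1-\lambda_kq}\quad\text{satisfies}\quad|w(q)-\tilde w(q)|\le\frac{3\eta}{(1-|q|/\gamma)^2}\quad(|q|<\gamma).\tag{17}$$

*Proof.* If $\omega\bar B=0$, the unstable eigenvalue would persist under every gain. This contradicts stabilizability and Lemma 2(i), so the index $i$ exists. By observability, the state-space solution of (2) is positive definite, and hence $\ker\tilde P=\ker M$. By Lemma 2(i), $\omega$ vanishes on this space. Thus $c=\omega\tilde P^\dagger\omega^*>0$, and $|\omega r|^2\le c\,r^\top\tilde Pr$ for all real $r$. In particular $\theta>0$ and $0<\delta\le1/2$, and the bounds on $\gamma$ follow.

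Let $r_k=(\bar A-\bar B\bar K)^k\bar Be_i$, and let $c_k$ be the stage cost of the policy at $r_k$. Since $(2\rho)^{-2}\le\gamma^2/2$,

$$\frac{|\omega\bar Be_i|^2}{c\,\delta}\le\sum_{k\ge0}\gamma^{2k}r_k^\top\tilde Pr_k=\sum_{l\ge0}c_l\sum_{k=0}^l\gamma^{2k}(2\rho)^{-2(l-k)}\le2\sum_{l\ge0}\gamma^{2l}c_l\le4\rho^2H_{ii}.$$

That is, $H_{ii}\ge\theta\tilde H_{ii}/\delta$.

The vector polynomial $\xi=\chi_KG_Ke_i$ has degree at most $n$. On $|q|=1/(2\rho)$ we have $|\chi_K|\le(3/2)^n$. Parseval's identity therefore gives

$$\langle|\xi|^2\rangle_\gamma\le4^n\langle|\xi|^2\rangle_{1/(2\rho)}\le9^n\tilde H_{ii}.$$

Call a point $\zeta$ of the circle $|\zeta|=\gamma$ *remote* if $|1-\lambda\zeta|\ge\eta$ for every eigenvalue $\lambda$ of $A_K$. At remote points $|\chi_K|\ge\eta^n$. Their total $\mu$-measure is thus at most $9^n\eta^{-2n}\delta/\theta\le\eta$.

To each remote $\zeta$ assign a fixed eigenvalue $\lambda(\zeta)$ of modulus $\rho$. To every other $\zeta$ assign the first eigenvalue, in a fixed ordering, with $|1-\lambda(\zeta)\zeta|<\eta$. In both cases $1-\eta\le\gamma|\lambda(\zeta)|<1$. Moreover, $\int\gamma|\zeta^{-1}-\lambda(\zeta)|\,d\mu\le\eta+2\eta$. Let $\mu_k$ be the mass assigned to $\lambda_k$. Then (17) follows by integrating

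$$\left|\frac1{1-q/\zeta}-\frac1{1-\lambda(\zeta)q}\right|\le\frac{\gamma|\zeta^{-1}-\lambda(\zeta)|}{(1-|q|/\gamma)^2}.\qquad\Box$$

**Lemma 6.** Let $\rho_s$ be the largest modulus of a stable eigenvalue of $A_K$, or zero if there is none. After a long step of accuracy

$$\eta=\Big(\frac{1-\rho_s}{250\,n\rho}\Big)^n,\tag{18}$$

the matrix $A_{K^{[i]}}$ has strictly fewer unstable eigenvalues than $A_K$.

*Proof.* Let $\varphi$ and $\varphi_+$ be the monic characteristic polynomials of $A_K$ and $A_{K^{[i]}}$. Suppose that $\varphi$ has $n_s$ stable roots. Since $\gamma<1$, the eigenvalues in (17) satisfy $|\lambda_k|>1-\eta>\rho_s$, so they are unstable. Therefore

$$\tilde\varphi(z)=\varphi(z)\tilde w(1/z)=z\sum_k\mu_k\frac{\varphi(z)}{z-\lambda_k}$$

is a monic polynomial of degree $n$. It has all the stable roots of $\varphi$ and one additional root at zero.

By (6), $\varphi_+(z)=\varphi(z)w(1/z)$ for $|z|>1/\gamma$. On $|z|=2/\gamma$, (17) gives

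$$|\varphi_+-\tilde\varphi|\le12\eta(3/\gamma)^n\le12\eta(5\rho)^n<\Big(\frac{1-\rho_s}{4n}\Big)^n.$$

By the maximum principle, this also holds for $|z|\le1$.

The moduli of the roots of $\tilde\varphi$ cut $(\rho_s,1)$ into at most $n+1$ intervals. Let $t$ be the midpoint of a longest one. On $|z|=t$ we have $|\tilde\varphi|\ge((1-\rho_s)/(4n))^n$. By Rouché's theorem, $\varphi_+$ has at least $n_s+1$ roots in $|z|<t<1$. $\Box$

Under the full improvement, the other inputs may move further eigenvalues outward, so this count is not available. The last inequality in (6) limits their effect.

**Lemma 7.** Suppose that $n+1$ consecutive long steps of accuracy $\eta=\epsilon^2/24$ are taken, each followed by (2) and (3). Then their scales $\gamma_0<\dots<\gamma_n$ satisfy $\gamma_n\ge\mathrm e^\epsilon\gamma_0$.

*Proof.* Suppose that $\gamma_n<\mathrm e^\epsilon\gamma_0$. Let $K_0,\dots,K_{n+1}$ be the gains, and let $w_j,\tilde w_j$ be the functions of Lemma 5.

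On the disc $|q|\le\gamma_0\mathrm e^{-\epsilon}$ we have $1-|q|/\gamma_j\ge\epsilon/2$. Hence $|w_j-\tilde w_j|\le1/2\le|w_j|$, and (6) gives $|\chi_{K_j}\tilde w_j|\le2^m|\chi_{K_{j+1}}|$. On this disc, the function $F=\chi_{K_0}\prod_{j=0}^n\tilde w_j$ therefore satisfies

$$F(0)=1,\qquad|F|\le2^{m(n+1)}|\chi_{K_{n+1}}|\le2^{m(n+1)+n}\le2^{3mn}.$$

Rescale $q$ so that the disc has radius one. Each $\tilde w_j$ vanishes at infinity and $\deg\chi_{K_0}\le n$. So $F$ is a polynomial of degree less than $d$ divided by $\prod_{k=1}^d(1-a_kq)$, where $d\le n(n+1)$ and

$$\mathrm e^{-3\epsilon}\le(1-\eta)\mathrm e^{-2\epsilon}\le|a_k|<1.$$

Let $\mathcal B=\prod_k(q-\bar a_k)/(1-a_kq)$, which has modulus one on the unit circle. The function $F/\mathcal B$ is analytic in $|q|\ge1$ and vanishes at infinity, so $\langle F\overline{\mathcal B}\rangle_1=0$. The usual reproducing-kernel estimate now applies:

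$$1=\big\langle F\,(1-\mathcal B(0)\overline{\mathcal B})\big\rangle_1\le2^{3mn}\sqrt{1-|\mathcal B(0)|^2}\le2^{3mn}\sqrt{6n(n+1)\epsilon}.$$

Since $6n(n+1)<2^{4mn}$, the right side is less than one by (12). This is a contradiction. $\Box$

---

**Algorithm 1: Output-Feedback SPI with Long Steps**

1. Form (9). Set $\bar K=0$ and $\gamma_-=0$, and choose one of the two modes below.
2. Before every iteration, return $\bar K$ if $\rho(\bar A-\bar B\bar K)<1$. After every iteration, set $\gamma_-$ to the scale just used.
3. *Row mode.* In every iteration, take a long step of accuracy (18), evaluate by (2), and improve row $i$ by (4).
4. *Full mode.* In every iteration, evaluate by (2) and improve by (3). Proceed in rounds. A round consists of $n+1$ iterations with long steps of accuracy $\epsilon^2/24$, followed by $N$ iterations with step size zero.

Equations (2)–(4) are applied to the data matrices (9).

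---

**Theorem 1.** Consider the original system (1) under Assumptions 1 and 2, and let $n_u$ be the number of unstable eigenvalues of $A$. For all $Q\succ0$ and $R\succ0$, Algorithm 1, run in exact arithmetic, uses nondecreasing admissible scales and terminates. The closed loop of (1) with the returned law $u(k)=-\bar Kr(k)$ is Schur. The number $J$ of iterations is zero if $n_u=0$. Otherwise:

(a) In row mode, which for $m=1$ is the recursion (2), (3),
$$J\le n_u.$$

(b) In full mode,
$$J\le252\,mn^2\big(173\,mn^2+\ln\rho(A)\big).$$

If (1) is controllable and observable, the returned law equals $u(k)=-Kx(k)$ from $\ell$ steps after it is switched on, for a gain $K$ with $\rho(A-BK)<1$.

*Proof.* The reduced system has the same unstable eigenvalues as (1), and the bounds are nondecreasing in $n$. We may therefore work with it. By Lemma 2(ii), every iterate has the form $K_jM$. By Lemmas 1 and 5, the scales are admissible and nondecreasing. Once the algorithm stops, the claims about the closed loop follow from Lemma 2. If $n_u=0$, it stops at once. Part (a) follows from Lemma 6.

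For (b), iterations occur only while $\rho(A_{K_j})\ge1$. Hence every scale lies in $[1/(\sqrt2\rho(A)),1)$. Let $s_l$ be the logarithm of the scale at the end of round $l$. Put $d_l=\operatorname{dist}(s_l,\mathcal S)$ and $\tau_l=\min\{1,d_l/3\}$. If round $l+1$ is completed, then

$$s_{l+1}-s_l\ge(\tau_l+\epsilon)/2.\tag{19}$$

For $\tau_l<\epsilon$, this follows from Lemma 7. For $\tau_l\ge\epsilon$, Lemma 4 and (16) show that the first scale of round $l+1$ is at least $(1-\eta)\mathrm e^{s_l+\tau_l/2}\ge\mathrm e^{s_l+(\tau_l-\epsilon)/2}$. Lemma 7 then adds $\epsilon$ to its logarithm.

We count the indices $l$ for which round $l+1$ is completed. By (19), at most $2\ln\rho(A)+1$ of them have $d_l\ge3$. Assign each remaining index to a nearest point of $\mathcal S$. For a given point:

- At most five indices have $d_l\le\epsilon$, since each is followed by an increase of at least $\epsilon/2$.
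- For each $k=0,\dots,10mn+1$, at most seven indices on each side have $2^k\epsilon<d_l\le2^{k+1}\epsilon$, since each is followed by an increase of at least $2^k\epsilon/6$.

These cases cover $d_l<3$. Each point thus receives at most $5+14(10mn+2)\le173mn$ indices. Including the last completed round and one unfinished round, the number of rounds is at most

$$(2n-1)\,173mn+2\ln\rho(A)+3\le2\big(173mn^2+\ln\rho(A)\big).$$

Each round has at most $n+1+N\le126mn^2$ iterations. $\Box$

**Remark 2.** The count $J$ hides no line search. An iteration uses at most two policy evaluations and one eigenvalue computation on a data matrix. The eigenvalue computation is not part of the rule in [8], but it also replaces the search for an initial scale made there.

**Remark 3.** Suppose that $A_K$ has a single dominant eigenvalue $\lambda$, which is real and simple. As $\delta\to0$, the row improvement tends to $\bar K+\lambda e_i\omega/(\omega\bar Be_i)$. This is the classical modal feedback that moves $\lambda$ to zero [19]. Lemma 6 shows that an ordinary improvement at an admissible scale already removes an unstable eigenvalue, including for complex, repeated and defective spectra.

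**Remark 4.** The number $\delta$ in (16) can be very small, and (2) is then ill-conditioned. Conditioning therefore still affects the required precision, and Theorem 1 makes no claim for noisy data. We do not claim that the exponents in part (b) are optimal.

## IV. Examples

The following examples are analytical. Example 2 shows that a fixed-fraction step cannot give Theorem 1, and Example 3 shows that part (a) is sharp.

**Example 1.** The power system simulated in [8] has one input and eigenvalues $0.8847\pm0.0405\mathrm i$ and $1.0176$. The stabilizing gain reported there is the seventh iterate. Since $n_u=1$, Algorithm 1 in row mode stops after one iteration on any data satisfying Assumption 2.

**Example 2.** Let $x(k+1)=2x(k)+u(k)$ and $y(k)=cx(k)$, with $0<c\le1$, $Q=R=1$ and $K_0=0$. Fix $\gamma_0<1/2$ and $\delta_0\in(0,1)$. For this system, the step-size inequality of [8] reads

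$$(\gamma_{j+1}^2/\gamma_j^2-1)(P_j-S_j)\le(1-\delta_0)S_j,\qquad S_j=c^2+K_{j+1}^2.\tag{20}$$

Including the regularizer of [8] as a fixed weight only multiplies $c$ by a constant.

All gains lie in $[0,2)$. Put $\rho_j=2-K_j$, $t_j=1-\gamma_j^2\rho_j^2$ and $a_j=\gamma_j^2\rho_{j+1}^2$. Policy improvement gives $P_j\ge S_j+a_jP_j$, so (20) implies $t_{j+1}\ge\delta_0(1-a_j)$. Letting $q\to\gamma_j$ in (6),

$$1-a_j\ge1-\gamma_j\rho_{j+1}\ge(1-\gamma_j\rho_j)/2\ge t_j/4.$$

Hence $t_j\ge t_0(\delta_0/4)^j$.

If $K_j\le c$ and $t_j\ge4c$, then $\gamma_j<1$ and $K_{j+1}\le2P_j=2(c^2+K_j^2)/t_j\le c$. Such a gain is not stabilizing. Rule (20) therefore needs at least

$$\frac{\ln(t_0/(4c))}{\ln(4/\delta_0)}$$

iterations, which is unbounded as $c\to0$. Algorithm 1 in row mode needs one iteration for every $c$.

**Example 3.** Let $A$ be the $n\times n$ upper Jordan block with eigenvalue $2n$. Let $B=e_n$, $C=ce_1^\top$, $Q=R=1$ and $K_0=0$. For $c>0$, this system is controllable and observable, and $n_u=n$. We show that for small $c$, every nondecreasing sequence of admissible scales needs at least $n$ iterations.

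The map $(K,\gamma,c)\mapsto K^+$ is continuous near the compact set $\{0\}\times[0,1/(2n+1)]\times\{0\}$ and vanishes on it. For small $c$, any initial run of at most $n-1$ iterations with scales at most $1/(2n+1)$ therefore keeps $|\operatorname{tr}(BK_j)|\le1$.

Comparing the coefficients of $q$ in $\chi_{K^+}=\chi_Kw$ gives

$$\operatorname{tr}A_{K^+}=\operatorname{tr}A_K-\int\zeta^{-1}d\mu(\zeta)\ge\operatorname{tr}A_K-1/\gamma.$$

Each iteration with a scale above $1/(2n+1)$ thus lowers the trace by at most $2n+1$. For $j\le n-1$,

$$\operatorname{tr}A_{K_j}\ge2n^2-1-(n-1)(2n+1)=n,$$

so $\rho(A_{K_j})\ge1$. The bound $J\le n_u$ is therefore optimal in the worst case for every $n$.

## V. Conclusion

For stabilizable and detectable systems with exact, sufficiently rich input-output data, the iteration count of output-feedback SPI can be made independent of the cost weights and of the controllability and observability margins. Row improvement removes at least one unstable eigenvalue per iteration, which is worst-case optimal for one input. Full improvement needs a number of iterations polynomial in the dimensions and in $\ln\rho(A)$. The optimal count for full improvement with several inputs, and the precision that long steps require, remain open.

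## References

[1] G. Hewer, "An iterative technique for the computation of the steady state gains for the discrete optimal regulator," *IEEE Trans. Autom. Control*, vol. 16, no. 4, pp. 382–384, 1971.

[2] F. L. Lewis and K. G. Vamvoudakis, "Reinforcement learning for partially observable dynamic processes: Adaptive dynamic programming using measured output data," *IEEE Trans. Syst. Man Cybern. B*, vol. 41, no. 1, pp. 14–25, 2011.

[3] A. Lamperski, "Computing stabilizing linear controllers via policy iteration," in *Proc. IEEE Conf. Decis. Control*, pp. 1902–1907, 2020.

[4] C. Chen, F. L. Lewis, and B. Li, "Homotopic policy iteration-based learning design for unknown linear continuous-time systems," *Automatica*, vol. 138, 110153, 2022.

[5] Z. Pang, S. Tang, J. Cheng, and S. He, "Scaling policy iteration based reinforcement learning for unknown discrete-time linear systems," *Automatica*, vol. 176, 112227, 2025.

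[6] D. Li and J. Dong, "Data-based efficient off-policy stabilizing optimal control algorithms for discrete-time linear systems via damping coefficients," arXiv:2412.20845, 2024.

[7] J. Wu and Y. Zhu, "Data-driven policy iteration without an initial stabilizing policy: A finite-horizon bootstrap method," arXiv:2609.17191, 2026.

[8] D. Li and J. Dong, "Output-feedback stabilizing policy iteration for convergence assurance of unknown discrete-time systems with unmeasurable states," arXiv:2511.22160, 2025.

[9] J. C. Perdomo, J. Umenberger, and M. Simchowitz, "Stabilizing dynamical systems via policy gradient methods," in *Adv. Neural Inf. Process. Syst.*, vol. 34, 2021.

[10] F. Zhao, X. Fu, and K. You, "Convergence and sample complexity of policy gradient methods for stabilizing linear systems," arXiv:2205.14335.

[11] Y. Ye, "The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate," *Math. Oper. Res.*, vol. 36, no. 4, pp. 593–603, 2011.

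[12] M. Alsalti, V. G. Lopez, and M. A. Müller, "Notes on data-driven output-feedback control of linear MIMO systems," *IEEE Trans. Autom. Control*, 2025.

[13] J. Xie, Y.-H. Ni, Y. Yang, and B. Xu, "An efficient data-driven framework for linear quadratic output feedback control," arXiv:2508.20748, 2025.

[14] H. Lin and J. Huang, "Data-driven output feedback based analysis and control for unknown discrete-time linear system," arXiv:2608.18452, 2026.

[15] D. Bertsekas, "Multiagent reinforcement learning: Rollout and policy iteration," *IEEE/CAA J. Autom. Sinica*, vol. 8, no. 2, pp. 249–272, 2021.

[16] G. T. Wilson, "The factorization of matricial spectral densities," *SIAM J. Appl. Math.*, vol. 23, no. 4, pp. 420–426, 1972.

[17] J. C. Willems, P. Rapisarda, I. Markovsky, and B. L. M. De Moor, "A note on persistency of excitation," *Syst. Control Lett.*, vol. 54, no. 4, pp. 325–329, 2005.

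[18] J. L. Walsh, *Interpolation and Approximation by Rational Functions in the Complex Domain*. American Mathematical Society, 1935.

[19] J. D. Simon and S. K. Mitter, "A theory of modal control," *Inf. Control*, vol. 13, no. 4, pp. 316–353, 1968.
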